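\documentclass{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}

\title{When Copies Never Run Out:\\ A Short Proof that Redundancy Makes Greedy Eager}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In machine teaching, the Greedy protocol can teach a concept with an earlier witness than the Eager protocol does. Ferri, Garigliotti, H{\aa}vardstun, Hern\'andez-Orallo and Telle showed that redundancy can erase this advantage: it suffices to add fewer copies of representations than there are witnesses. We give a shorter proof, which needs no precomputed multiplicities and no loop invariant. When copies cannot run out, the rule of Greedy on the original representations is the rule of Eager, and the copies left unused can then be deleted. We also determine how many copies are needed in the worst case.
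\end{abstract}

\section{Introduction}
\label{sec-intro}

In \emph{machine teaching}, a teacher selects a set of labelled examples, called a witness, from which a learner is to identify a target. When a language can express one concept in many ways, the target may be a particular \emph{representation} of the concept. Ferri et al.~\cite{ferri} compare two protocols in this setting. Both scan an ordered set $W$ of witnesses. Eager, which goes back to~\cite{telle}, offers each witness only to the earliest representation consistent with it. Greedy passes the witness on to later representations if that one has already been taught.

The main theorem of~\cite{ferri}, Theorem~3 there, says that adding fewer than $|W|$ consecutive copies of representations can make the two protocols agree on all the concepts that both teach. It is the result that motivates their Redundancy Spread metric. Their proof first counts, for each representation, the witnesses having it as earliest neighbor, and adds copies accordingly. It then shows by induction that the $k$th such witness receives the $k$th copy. The loop invariant follows two runs of Eager and one of Greedy, with separate cases for $k=1$ and $k>1$.

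We know of no other proof. (Our comparison is with the arXiv text; of the 2026 journal version we have seen only the abstract.) Subsequent work has concerned other aspects of Greedy. Simon~\cite{simon} and Simon and Telle~\cite{hierarchy} bound the cost of greedy matchings, and H{\aa}vardstun et al.~\cite{havardstun} prove the conjecture of~\cite{ferri} on projections of binary matrices.

The idea of the present proof is to add far too many copies, and let Greedy select the ones to keep. The resulting class is the one constructed in~\cite{ferri}, but we never have to describe it or work out which copy goes to which witness. The ingredients are familiar. Modelling capacity by copies is standard in matching theory~\cite{roth}. The observation that a few witnesses cannot exhaust many neighbors appears in the definition of Redundancy Spread in~\cite{ferri} and in the proof of Theorem~6.2 of~\cite{hierarchy}. That a choice survives the removal of unchosen options is the independence of irrelevant alternatives~\cite{nash}. No result from these works is assumed.

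Section~\ref{sec-defs} fixes the notation, Section~\ref{sec-comp} contains the proof and the exact bounds, and Section~\ref{sec-disc} is a brief discussion.

\section{Machine Teaching definitions}
\label{sec-defs}

We use the model of~\cite{ferri}. A concept is a subset of a domain $X$, and each element of a set $R$ of representations denotes a concept. A witness is a set of labelled examples from $X\times\{0,1\}$. In the \emph{consistency graph} on $R\cup W$, a representation and a witness are neighbors if the concept agrees with every label in the witness.

Both $R$ and $W$ are totally ordered. We allow $R$ to be infinite if it is well-ordered, so that earliest neighbors exist. The set $W$ is finite and nonempty. This is implicit in~\cite{ferri}, and the bound ``fewer than $|W|$'' fails without it (see Section~\ref{sec-disc}).

Each protocol builds a partial injective teacher mapping from $R$ to $W$. All representations start out \emph{free}. The witnesses are processed in order, and those without neighbors are skipped. At a witness $w$, the rules are as follows.
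\begin{description}
\item[Eager:] take the earliest neighbor of $w$ if it is free, and otherwise take nothing.
\item[Greedy:] take the earliest free neighbor of $w$, if there is one.
\end{description}
A representation taken at $w$ is \emph{taught} by $w$, and is no longer free. We write $E_R$ and $T_R$ for the teacher mappings of Eager and Greedy on $R$. A concept is taught if one of its representations is, and its witness is the earliest one used for any of them.

A \emph{copy} of $r\in R$ is a new representation of the same concept, and so has the same neighbors as $r$. A \emph{padding} of $R$ inserts zero or more copies of each $r$ immediately after $r$ in the order. We call the elements of $R$ the \emph{originals}.

\section{Formal comparisons}
\label{sec-comp}

Table~\ref{tab-example} shows what we are aiming for. Once the copies are erased from its last row, that row is the run of Eager.

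\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
Witness & $w_1$ & $w_2$ & $w_3$ & $w_4$ & $w_5$ & $w_6$\\
Neighbors & $c_1,c_3$ & $c_1,c_2,c_4$ & $c_1,c_2$ & $c_3,c_4$ & $c_4$ & $c_2,c_3$\\
\midrule
Greedy & $c_1$ & $c_2$ & -- & $c_3$ & $c_4$ & --\\
Eager & $c_1$ & -- & -- & $c_3$ & $c_4$ & $c_2$\\
Greedy, padded & $c_1$ & $c_1'$ & $c_1''$ & $c_3$ & $c_4$ & $c_2$\\
\bottomrule
\end{tabular}
\caption{The graph of~\cite[Figure~1]{ferri}, ordered by index. The padding adds two copies $c_1',c_1''$ of $c_1$.}
\label{tab-example}
\end{table}

The following statement contains Theorem~3 of~\cite{ferri}, which assumes one representation per concept and asserts agreement on the concepts taught by both protocols.

\begin{theorem}
\label{thm-main}
Every $R$ has a padding $R'$ with fewer than $|W|$ copies in total such that
\[
E_{R'}=E_R=T_{R'}|_R .
\]
Moreover, on $R'$ the two protocols teach the same concepts with the same witnesses.
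\end{theorem}

\begin{proof}
A copy comes after its original, so it is never the earliest neighbor of a witness. Hence no padding affects Eager.

Give every original $|W|$ copies, and run Greedy. Each witness takes at most one representation, so every original still has a free copy whenever a witness is reached. Thus Greedy takes the earliest neighbor of the witness if it is free, and otherwise takes a copy of that neighbor. On the originals this is exactly the rule of Eager, so it produces the mapping $E_R$. As a copy is taken only after its original, the copies change neither the concepts taught nor their earliest witnesses.

Now delete the copies that were never taken, and call the result $R'$. Greedy runs as before, since removing unchosen candidates does not change which candidate is earliest. The remaining copies are taken by distinct witnesses, and the first witness takes no copy. So fewer than $|W|$ copies remain.
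\end{proof}

We next ask whether fewer copies would do. If we only require agreement on the concepts that both protocols teach, one copy can be saved.

\begin{theorem}
\label{thm-sharp}
Let $|W|=m\geq 2$. In the worst case, a padding needs exactly $m-1$ copies to give the equalities of Theorem~\ref{thm-main}. It needs exactly $m-2$ copies to give equal witnesses on the concepts taught by both protocols.
\end{theorem}

\begin{proof}
Let the witnesses be $w_1,\dots,w_m$ in order. The upper bound $m-1$ is Theorem~\ref{thm-main}. If $w_m$ takes no copy in the proof of that theorem, then $R'$ has at most $m-2$ copies. If it takes a copy, then Eager does not use $w_m$, and we delete that copy. The run on $w_1,\dots,w_{m-1}$ is unchanged, so every concept taught by Eager keeps its witness.

For the lower bounds let $X=\{1,\dots,m\}$ and $w_i=\{(i,1)\}$. Let $R$ consist of two concepts, $a$ followed by $b$, and consider a padding with $j$ copies of $a$.

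First let $a=X$ and $b=\{m\}$. Eager never teaches $b$. If $j<m-1$, then Greedy uses up $a$ and its copies before $w_m$, and teaches $b$ by $w_m$.

Next let $a=X\setminus\{m\}$ and $b=X$. Eager teaches $b$ by $w_m$. If $j<m-2$, then Greedy teaches $b$ by the earlier witness $w_{j+2}$.
\end{proof}

\section{Discussion}
\label{sec-disc}

The proof of Theorem~\ref{thm-main} shows that Eager is what Greedy does to the originals when copies are plentiful. This also accounts for the link to Redundancy Spread, defined in~\cite{ferri} as the average, over the witnesses $w_i$, of the number of concepts among the first $i$ neighbors of $w_i$. With $|W|$ copies of each original, these neighbors all denote one concept. Provided every witness has a neighbor, the padding we start from therefore has the least possible spread, namely~1.

Finally, the strict bound does require $W$ to be finite. Take a countably infinite disjoint union of instances of the last example, each with $m=3$. Every instance needs a copy of its own, so the number of copies must equal $|W|$.

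\end{document}
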